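# The Cost of the Graph in Adaptive Best Arm Identification for Graphical Bilinear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graphical bilinear bandit, a learner places arms from $\mathbb R^d$ on the nodes of a graph and observes a noisy bilinear reward on each of its $m$ edges. The known lower bound for best arm identification, say $H$ rounds, is that of a linear bandit making $m$ unconstrained pulls per round. We show that no adaptive strategy attains this bound in general, and we determine the worst-case number of rounds for every graph, dimension and value of $H$, up to logarithmic factors. When $m\ge d^2$ and $1\le H\le d^2$, it is $H$ on a circle or a matching, $(dH)^{2/3}$ on the complete graph and $d\sqrt H$ on the star. The upper bound comes from a procedure that rounds an arbitrary design onto an arbitrary graph. We also show that sampling the nodes independently from at most $p$ successive distributions loses a factor $d/\sqrt p$, up to logarithms, on every graph.

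## 1. Introduction

When neighboring agents interact, as the antennas of a cellular network do, one trial of a joint configuration yields a measurement on every link. These measurements cannot be chosen separately, because an agent shows the same configuration to all its neighbors. Rizk et al. (2021) model this situation as a *graphical bilinear bandit* on a graph $\mathcal G=(V,E)$ with $m$ edges. A round has two steps:

1. every node $i$ receives a *node-arm* $x^{(i)}$ from a finite set $\mathcal X\subset\mathbb R^d$;
2. every edge $\{i,j\}$ reveals $x^{(i)\top}\mathbf Mx^{(j)}$ plus noise, where $\mathbf M$ is unknown.

A pair of node-arms is an *edge-arm*. The statistical task is to find the best edge-arm in few rounds.

Rizk et al. solve this task with a static strategy, in which the nodes are drawn independently from a G-optimal design. Their lower bound ignores the graph: it is the number of pulls needed by an unconstrained linear bandit, divided by $m$. Their two bounds agree on the hardest instances but can be far apart on others. In linear bandits this gap is closed by adaptive XY-allocations. These are not product distributions, and Rizk et al. leave their use on a graph open.

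Can an adaptive strategy reach the linear bandit bound? If not, which property of the graph prevents it? We answer both questions.

Section 4 gives a lower bound for all strategies in terms of two quantities: the size of the largest subgraph with small components, and the size of the largest subgraph with small degrees. The bound can exceed the linear bandit bound by a power of $d$. It also holds for identifying the best joint arm.

Section 5 matches this bound on every graph. We split an arbitrary design into a product part and a short list of edge-arms, and place the two parts on the two kinds of subgraphs.

Section 6 evaluates the result on the star, complete, circle and matching graphs. It also shows that the variance parameter used by Rizk et al. to compare graphs does not determine the optimal number of rounds.

## 2. Related Work

**Best arm identification in linear bandits.** Soare et al. (2014) introduced the G- and XY-allocations for this problem. Fiez et al. (2019) match the instance-dependent lower bound up to logarithms, and Jedra and Proutiere (2020) match it asymptotically. Our algorithm is the elimination scheme of Fiez et al. with a new rounding step.

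**Bilinear and graphical bilinear bandits.** Jun et al. (2019) and Mukherjee et al. (2023) study low-rank bilinear rewards when each pair of arms is chosen freely. The closest work is Rizk et al. (2021), and Rizk et al. (2022) treat regret in the same model. To our knowledge, no earlier lower bound for identification in this model depends on the graph beyond its number of edges.

**Rounding of designs.** Standard procedures, such as that of Allen-Zhu et al. (2017), allow any list of measurements. Regularization can shorten the list to an effective dimension (Cohen et al., 2016; Camilleri et al., 2021). We use a version of this fact, proved by the barrier method of Batson et al. (2012), and a determinant exchange argument (see Madan et al., 2019). Randomly coloring a subgraph of bounded degree so that all pairs of colors appear is an idea from the study of complete partitions (Halldórsson et al., 2007).

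**Matrix queries and sparse recovery.** A node of very high degree acts like a matrix-vector query. Against such nodes we hide a rank-one spike in a Gaussian matrix, as Simchowitz et al. (2018) do. To handle nodes of high and low degree together, we use a dual certificate of the kind introduced by Candès and Tao (2005).

## 3. Preliminaries and Notations

The graph $\mathcal G$ is simple and undirected, with $n$ nodes, $m\geq 1$ edges and no isolated node. The set $\mathcal X$ has $K$ arms and need not span $\mathbb R^d$. The matrix $\mathbf M$ is symmetric, and the noises are independent $\mathcal N(0,1)$ variables. Rizk et al. observe each edge in both directions, which for symmetric $\mathbf M$ only halves the noise variance. The letters $c,C$ denote positive absolute constants that may change from line to line.

The edge-arm of $x,y\in\mathcal X$ is $z_{xy}=(xy^\top+yx^\top)/2$, and $\mathcal Z$ is the set of edge-arms. We view symmetric matrices as vectors under the Frobenius inner product, so $z$ has mean reward $\langle z,\mathbf M\rangle$. A *design* is a distribution $\lambda$ on $\mathcal Z$, and $\Sigma(\lambda)=\sum_z\lambda_zzz^\top$.

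For $\mathbf A\succeq0$, let $\|y\|^2_{\mathbf A^{-1}}$ be the least $a\in[0,\infty]$ such that $yy^\top\preceq a\mathbf A$. This is $y^\top\mathbf A^{-1}y$ when $\mathbf A$ is invertible. By Kiefer and Wolfowitz (1960), some design, called G-optimal, has $\|z\|^2_{\Sigma(\lambda)^{-1}}\le d^2$ for all $z\in\mathcal Z$.

The learner knows a number $B$. We call $\mathbf M$ *admissible* if all mean rewards lie in $[-B,B]$ and the best edge-arm $z_\star$ is unique. A strategy is *$\delta$-correct* if, for every admissible $\mathbf M$, it stops and returns $z_\star$ with probability at least $1-\delta$. Its number of rounds is $\tau$. Let $\Delta_z=\langle z_\star-z,\mathbf M\rangle$, let $\Delta_{\min}=\min_{z\ne z_\star}\Delta_z$, and let

$$\rho(\mathbf M)=\inf_\lambda\max_{z\ne z_\star}\frac{\|z_\star-z\|^2_{\Sigma(\lambda)^{-1}}}{\Delta_z^2}.$$

The lower bound that Rizk et al. derive from Fiez et al. (2019, Theorem 1) has order $\rho(\mathbf M)\log(1/\delta)/m$. We therefore consider the instances with $\rho(\mathbf M)\log(1/\delta)\le N$, and write $H=N/m$.

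For integers $s,b\ge1$, define:

- $\varphi(s)$, the largest number of edges in a subgraph of $\mathcal G$ whose connected components each have at most $s$ edges;
- $\nu(b)$, the largest number of edges in a subgraph of $\mathcal G$ with maximum degree at most $b$.

Both functions are nondecreasing, and

$$\min(s,m)\le\varphi(s)\le\nu(s)\le m.\tag{1}$$

Our results are stated in terms of

$$\Psi_{\mathcal G}(d,N)=1+\min_{s\ge1}\left[\frac{N}{\varphi(s)}+\frac{d^2s}{\nu(ds)}\right].\tag{2}$$

## 4. A Lower Bound for All Strategies

The following bound allows full adaptivity, central coordination and unlimited computation.

**Theorem 4.1.** *There is an absolute constant $d_0$ with the following property. For every graph $\mathcal G$, every $d\ge d_0$, $\delta\in(0,1/100]$ and $N>0$, there are a set $\mathcal X\subset\mathbb R^d$ of at most $2d^2$ unit vectors and a bound $B$ such that, for every $\delta$-correct strategy, some admissible $\mathbf M$ satisfies $\rho(\mathbf M)\log(1/\delta)\le N$, $\Delta_{\min}\ge B/(4d)$ and*

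$$\mathbb P_{\mathbf M}\left(\tau\ge\frac{c\,\Psi_{\mathcal G}(d,N)}{\log^2d}\right)\ge\frac1{36}.$$

*The same holds for strategies that must return a joint arm of maximum global reward instead of $z_\star$.*

Since $1/36>\delta$, the theorem constrains both $\mathbb E[\tau]$ and any bound on $\tau$ that holds with probability $1-\delta$.

**Sketch of proof.** Take $k\approx N/s$ nearly orthogonal arms, and let $\mathbf M$ be close to a large multiple of the identity. Only the $k$ edge-arms $z_{xx}$ are competitive, and each needs about $s$ observations. Observing them directly means giving different arms to disjoint pieces of the graph, which takes $N/\varphi(s)$ rounds. They can also be inferred from the other edge-arms, but this takes about $d^2s$ observations. A node shows only one direction out of $d$ per round, so only about $ds$ of its edges are useful for this purpose. Inference therefore takes $d^2s/\nu(ds)$ rounds. Appendix A gives the full proof, which covers every combination of the two approaches.

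Rizk et al. emphasize that their nodes can be sampled without coordination. Call a strategy *$p$-decentralized* if, in each round $t$, all nodes draw independently from a common distribution $\mu_t$ on $\mathcal X$, and the sequence $(\mu_t)$ takes at most $p$ distinct values in any run. The distributions may be chosen adaptively. Their sampling rule has $p=1$, and an extension using one product design per phase has $p$ at most the number of phases.

**Theorem 4.2.** *Let $\mathcal G,d,\delta,N$ be as in Theorem 4.1, and let $1\le p\le d^2$. There are $\mathcal X$ and $B$ such that, for every $\delta$-correct $p$-decentralized strategy, some admissible $\mathbf M$ satisfies $\rho(\mathbf M)\log(1/\delta)\le N$, $\Delta_{\min}\ge B/(4d)$ and*

$$\mathbb E_{\mathbf M}[\tau]\ge\frac{c}{\log^2d}\cdot\frac d{\sqrt p}\cdot H.$$

The proof is in Appendix A.5. This loss occurs on every graph, however large $H$ is.

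## 5. Construction of a Matching Strategy

### 5.1 Rounding a Design over the Nodes

The *design matrix* of a sequence of joint arms is $\mathbf A=\sum zz^\top$, where the sum runs over the edge-arms observed on all edges in all rounds.

**Theorem 5.1.** *For every $\mathcal G$, $\mathcal X\subset\mathbb R^d$, design $\lambda$ and $N>0$, there is a sequence of at most $C\log(2d)\,\Psi_{\mathcal G}(d,N)$ joint arms whose design matrix satisfies $\mathbf A\succeq N\,\Sigma(\lambda)$.*

**Sketch of proof.** We choose $2d$ node-arms and observe each of their pairs $s$ times, using a subgraph of maximum degree at most $ds$. Every mean reward can then be estimated with variance at most $1/s$. Given this, $\lceil3N/s\rceil$ further edge-arms, each observed $s$ times, suffice to dominate $N\Sigma(\lambda)$. We place them on disjoint small components. Appendix B has the details.

The same decomposition shows that the factor $d/\sqrt p$ in Theorem 4.2 is sufficient at the level of designs. For a distribution $\mu$ on $\mathcal X$, the *product design* $\mu\otimes\mu$ is the law of $z_{xy}$ when $x$ and $y$ are drawn independently from $\mu$.

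**Proposition 5.2.** *For every design $\lambda$ and integer $p\ge1$, some mixture $\lambda'$ of $p+1$ product designs satisfies $\Sigma(\lambda')\succeq\Sigma(\lambda)/(24\lceil d/\sqrt p\,\rceil)$.*

### 5.2 Sample Complexity Analysis

Theorem 5.1 does not require the surviving edge-arms to form a product set, so it can be used inside an elimination scheme.

> **Algorithm 1: Adaptive XY-allocation on a graph**
>
> Set $\mathcal Z_1=\mathcal Z$. For $j=1,2,\dots$, while $|\mathcal Z_j|>1$:
>
> 1. Let $\lambda_j$ minimize $\max_{z,z'\in\mathcal Z_j}\|z-z'\|^2_{\Sigma(\lambda)^{-1}}$, and let $f_j$ be the minimum.
> 2. Set $\epsilon_j=2^{-j}B$ and $N_j=2f_j\epsilon_j^{-2}\log(2j^2K^4/\delta)$.
> 3. Play the joint arms of Theorem 5.1 for $(\lambda_j,N_j)$. Compute a least squares estimate $\hat{\mathbf M}_j$ from these rounds alone.
> 4. Form $\mathcal Z_{j+1}$ by removing each $z$ with $\langle z'-z,\hat{\mathbf M}_j\rangle>\epsilon_j$ for some $z'\in\mathcal Z_j$.
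>
> Return the remaining edge-arm.

**Corollary 5.3.** *Algorithm 1 is $\delta$-correct. Let $\mathbf M$ be admissible and $j_\star=\lceil\log_2(4B/\Delta_{\min})\rceil$. With probability at least $1-\delta$,*

$$\tau\le C\,j_\star\log(2d)\;\Psi_{\mathcal G}\!\left(d,\ \rho(\mathbf M)\log\frac{2j_\star K}{\delta}\right).$$

Note that $\Psi_{\mathcal G}(d,aN)\le a\Psi_{\mathcal G}(d,N)$ for $a\ge1$. Consider the class of Theorem 4.1, where $K\le2d^2$, $\Delta_{\min}\ge B/(4d)$ and $\rho(\mathbf M)\log(1/\delta)\le N$. For every graph, the optimal worst-case number of rounds over this class, at confidence $1-\delta$, lies between

$$c\,\Psi_{\mathcal G}(d,N)/\log^2d\qquad\text{and}\qquad C\,\Psi_{\mathcal G}(d,N)\log^3d .$$

## 6. Influence of the Graph Structure on $\Psi$

Let $\Psi_0=1+H+d^2/m$. By (1), every graph has $\Psi_{\mathcal G}\ge\Psi_0$. The matching has $\varphi=\nu=m$ and the star has $\varphi(s)=\nu(s)=\min(s,m)$. So, among graphs with $m$ edges, the matching minimizes $\Psi$ and the star maximizes it, for all $d$ and $N$.

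**Proposition 6.1.** *Up to absolute constant factors, $\Psi_{\mathcal G}(d,mH)$ takes the values in Table 1.*

| Graph | $\Psi_{\mathcal G}(d,mH)$ | $H=1$ | $H=d$ |
|---|---|---|---|
| Star | $\Psi_0+d+d\sqrt H$ | $d$ | $d^{3/2}$ |
| Complete | $\Psi_0+(dH)^{2/3}$ | $d^{2/3}$ | $d^{4/3}$ |
| Circle | $\Psi_0$ | $1$ | $d$ |
| Matching | $\Psi_0$ | $1$ | $d$ |

*Table 1: Optimal worst-case number of rounds, up to logarithms, when the linear bandit bound is $H$. The last two columns assume $m\ge d^2$.*

Up to logarithms, the linear bandit bound is thus attainable on all graphs exactly when $H$ is at least of order $d^2$.

Rizk et al. compare graphs through the variance $v$ of the design matrix of one round of independent sampling. Only equal or adjacent edges contribute to $v$, so for a given arm set it depends only on the degree sequence. The optimal number of rounds depends on more than this.

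**Proposition 6.2.** *For every $d\ge3$, there are two $d$-regular graphs $\mathcal G,\mathcal G'$ with the same number of nodes, and hence the same $m$ and $v$, such that $\Psi_{\mathcal G}(d,m)\le3$ and $\Psi_{\mathcal G'}(d,m)\ge\sqrt d/3$.*

Both propositions are proved in Appendix C.

## 7. Conclusion

Adaptive XY-allocations can be run on any graph, and $\Psi_{\mathcal G}$ measures their cost. No strategy improves on this cost by more than logarithmic factors in the worst case over instances of a given difficulty.

Three questions remain. Our bounds differ by a factor $\log^5d$. They do not characterize each instance separately. Finally, we count rounds and not computation: the subgraphs used in Theorem 5.1 are explicit, up to constant factors, for the graphs of Table 1, but we give no efficient way to find them in general.

## A. Proofs of the Lower Bounds

Throughout this appendix, $\ell=\log(1/\delta)$, $2\le k\le2d^2$ and $[k]=\{1,\dots,k\}$.

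### A.1 The arm set

Let $\varepsilon=C_0\sqrt{(\log d)/d}$ and $q=\lfloor\varepsilon^{-2}\rfloor$, where $C_0\ge4$ is a large absolute constant. Take $d_0\ge4$ large enough that, in particular, $\varepsilon\le1/2$.

If $k<d$, let $x_1,\dots,x_k$ be orthonormal. If $k\ge d$, let them be the unit columns of a matrix $\mathbf X$ satisfying

$$|\langle x_a,x_b\rangle|\le\varepsilon\quad(a\ne b),\qquad\tfrac12\|\alpha\|\le\|\mathbf X\alpha\|\le2\|\alpha\|\quad(|\mathrm{supp}\,\alpha|\le2q).\tag{3}$$

To see that $\mathbf X$ exists, draw its entries independently and uniformly from $\{\pm d^{-1/2}\}$. By Hoeffding's inequality, the first property fails with probability at most $8d^{4-C_0^2/2}$. By Baraniuk et al. (2008, Theorem 5.2), there are absolute constants $c_1,c_2>0$ such that, with probability at least $1-2e^{-c_2d}$, the second property holds for all $\alpha$ with at most $c_1d/\log k$ nonzero entries. This number is at least $2q$ when $C_0$ is large.

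Set $\mathcal X=\{x_1,\dots,x_k\}$ and $u_a=x_ax_a^\top$. The next lemma perturbs an arm so that it becomes orthogonal to a given set of arms and stays nearly orthogonal to the others.

**Lemma A.1.** *Let $k\ge d$, let $T\subset[k]$ have $|T|\le q$, and let $a\notin T$. There is $w\in\mathbb R^d$ such that*

$$\langle w,x_b\rangle=0\ \ (b\in T),\qquad|\langle w,x_b\rangle|\le5\varepsilon\ \ (b\ne a),\qquad|\langle w,x_a\rangle|\le3,$$

*and $\|u_a-ww^\top\|_F^2\le64\varepsilon^2|T|$.*

*Proof.* Fix $\alpha\in\mathbb R^k$. Following Candès et al. (2006), sort $T^c$ by decreasing $|\alpha_b|$ and cut it into blocks $T_1,T_2,\dots$ of size $q$, the last possibly smaller. Then $\|\alpha_{T_j}\|\le\|\alpha_{T_{j-1}}\|_1/\sqrt q$ for $j\ge2$. By (3),

$$\|\alpha_T\|\le2\|\mathbf X\alpha_{T\cup T_1}\|\le2\|\mathbf X\alpha\|+4\sum_{j\ge2}\|\alpha_{T_j}\|\le2\|\mathbf X\alpha\|+\frac{4\|\alpha_{T^c}\|_1}{\sqrt q}.$$

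Define $y\in\mathbb R^k$ by $y_b=\langle x_a,x_b\rangle$ on $T$ and $y_b=0$ elsewhere. Then

$$\langle y,\alpha\rangle\le\varepsilon\sqrt{|T|}\,\|\alpha_T\|\le2\varepsilon\sqrt{|T|}\,\|\mathbf X\alpha\|+4\varepsilon\|\alpha_{T^c}\|_1.$$

The right side is the support function of the compact convex set

$$\{\mathbf X^\top g+e:\ \|g\|\le2\varepsilon\sqrt{|T|},\ e_T=0,\ \|e\|_\infty\le4\varepsilon\}.$$

Since $\alpha$ was arbitrary, $y=\mathbf X^\top g+e$ for some such $g$ and $e$. Thus $\langle g,x_b\rangle=\langle x_a,x_b\rangle$ on $T$, and $|\langle g,x_b\rangle|\le4\varepsilon$ off $T$. The vector $w=x_a-g$ has the first three properties. Since $\|g\|\le2$, we also have $\|u_a-ww^\top\|_F\le2\|g\|+\|g\|^2\le4\|g\|$. ∎

### A.2 The parameter matrices

Set

$$\Delta^2=\frac{32k\ell}N,\qquad\gamma^2=\frac{\Delta^2}{128\log(8d^4/\delta)},\qquad B=2d\Delta.$$

Let $\mathbf W$ be a standard Gaussian vector in the Euclidean space of symmetric matrices, and define

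$$\mathbf M_1=d\Delta\,\mathbf I+\Delta u_1+\gamma\mathbf W,\qquad\mathbf M_a=\mathbf M_1+2\Delta u_a\quad(2\le a\le k).$$

Let $\mathbb P_a$ be the joint law of $\mathbf W$ and the run of the strategy on $\mathbf M_a$. Let $\Omega$ be the event that $\gamma|\langle z,\mathbf W\rangle|\le\Delta/8$ for all $z\in\mathcal Z$. There are at most $4d^4$ edge-arms, each of norm at most $1$, so

$$\mathbb P(\Omega^c)\le8d^4e^{-\Delta^2/(128\gamma^2)}=\delta.$$

**Lemma A.2.** *On $\Omega$, each $\mathbf M_a$ is admissible with best edge-arm $u_a$. Moreover, $\mathbf M_1$ has $\Delta_{\min}\ge B/(4d)$ and $\rho(\mathbf M_1)\ell\le N$.*

*Proof.* Distinct arms have inner product at most $1/2$ in absolute value. This gives the following bounds on the mean rewards, in units of $\Delta$.

| Matrix | At its own $u_a$ | At other $u_b$ | At $z_{xy}$, $x\ne y$ |
|---|---|---|---|
| $\mathbf M_1$ | $\ge d+7/8$ | $\le d+3/8$ | $\le d/2+5/8$ |
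| $\mathbf M_a$, $a\ge2$ | $\ge d+15/8$ | $\le d+13/8$ | $\le d/2+13/8$ |

All means have absolute value at most $(d+4)\Delta\le B$. Under $\mathbf M_1$, each $u_b$ with $b\neq1$ has gap at least $\Delta/2=B/(4d)$, and each $z_{xy}$ with $x\ne y$ has gap at least $d\Delta/2$.

Let $\lambda$ be the equal mixture of a G-optimal design and the uniform design on $u_1,\dots,u_k$. Then $\|u_b\|^2_{\Sigma(\lambda)^{-1}}\le2k$ for all $b$, and $\|z\|^2_{\Sigma(\lambda)^{-1}}\le2d^2$ for all $z$. By the triangle inequality,

$$\rho(\mathbf M_1)\le\max\left(\frac{8k}{\Delta^2/4},\frac{8d^2}{d^2\Delta^2/4}\right)=\frac N\ell.\qquad∎$$

### A.3 Information needed and information available

For a list of observed edge-arms $z_1,\dots,z_j$, define

$$I_a=\min_{\mathbf D\text{ symmetric}}\left\{\frac{\|2\Delta u_a-\mathbf D\|_F^2}{\gamma^2}+\sum_{i\le j}\langle z_i,\mathbf D\rangle^2\right\}.\tag{4}$$

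Unless stated otherwise, we evaluate $I_a$ at the end of the run, with $j=m\tau$. Let

$$J=\frac1{k\ell}\sum_{a=1}^k\min(I_a,\ell)\in[0,1],$$

with $J=0$ when $\tau=\infty$.

**Lemma A.3.** *Every $\delta$-correct strategy has $\mathbb E_1[\mathbf 1_\Omega J]\ge1/18$.*

*Proof.* Fix $a\ge2$ and put $h=2\Delta u_a$. Let $\mathcal E$ be the event that the strategy stops and returns $u_1$. By Lemma A.2,

$$\mathbb P_1(\mathcal E\cap\Omega)\ge1-2\delta,\qquad\mathbb P_a(\mathcal E)\le2\delta.\tag{5}$$

Condition on the internal randomness of the strategy, and list the rewards $r_1,r_2,\dots$ one edge at a time. Then $z_i$ is determined by $r_1,\dots,r_{i-1}$. Let $\mathbf Z$ have rows $z_1,\dots,z_j$. Integrating out $\mathbf W$ shows that, under $\mathbb P_a$, the density of $r=(r_1,\dots,r_j)$ is the Gaussian density with mean $\mathbf Z\,\mathbb E[\mathbf M_a]$ and covariance $\mathbf I+\gamma^2\mathbf Z\mathbf Z^\top$, evaluated at $r$ with the $\mathbf Z$ that $r$ determines. The same holds for $\mathbb P_1$.

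Write this covariance as $\mathbf L\mathbf L^\top$ by Cholesky factorization, and set

$$\xi=\mathbf L^{-1}(r-\mathbf Z\,\mathbb E[\mathbf M_1]),\qquad\beta=\mathbf L^{-1}\mathbf Zh.$$

The leading blocks of $\mathbf L$ are the Cholesky factors for the shorter lists. Hence $\xi_i$ and $\beta_i$ do not depend on $j\geq i$, and $\beta_i$ is determined by $r_1,\dots,r_{i-1}$. Under $\mathbb P_1$, the variable $\xi_i$ is standard normal given $r_1,\dots,r_{i-1}$. The log-likelihood ratio of the observations, $\mathbb P_a$ against $\mathbb P_1$, is $\Lambda=\langle\beta,\xi\rangle-\|\beta\|^2/2$.

The ridge regression identity

$$y^\top(\mathbf I+\gamma^2\mathbf Z\mathbf Z^\top)^{-1}y=\min_g\left\{\|g\|^2/\gamma^2+\|y-\mathbf Zg\|^2\right\},$$

with $y=\mathbf Zh$ and $g=h-\mathbf D$, gives $\|\beta\|^2=I_a$. Therefore

$$e^{-2\Lambda-3I_a}=e^{-2\langle\beta,\xi\rangle-2\|\beta\|^2}$$

is a nonnegative $\mathbb P_1$-martingale in $j$ with mean $1$. By the maximal inequality, at the end of the run,

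$$\mathbb P_1(\tau<\infty,\ \Lambda<-\ell/2,\ I_a\le\ell/6)\le e^{-\ell/2}=\sqrt\delta.$$

By change of measure,

$$\mathbb P_1(\mathcal E,\ \Lambda\ge-\ell/2)\le e^{\ell/2}\,\mathbb P_a(\mathcal E)\le2\sqrt\delta.$$

Together with (5), these give $\mathbb P_1(\Omega,\mathcal E,I_a>\ell/6)\ge1-2\delta-3\sqrt\delta\ge2/3$. Summing over $a\ge2$ yields

$$\mathbb E_1[\mathbf 1_\Omega J]\ge\frac{k-1}k\cdot\frac23\cdot\frac16\ge\frac1{18}.\qquad∎$$

Let $n_a$ be the number of observations of $u_a$. The following bound holds for every finite run.

**Lemma A.4.** *If $k<d$, then $I_a\le4\Delta^2n_a$ for all $a$. If $k\ge d$, let $T\subset[k]$ have $|T|\le q$, and let $n_0$ count the observations that involve no arm indexed by $T$. Then there are $R_a\ge0$ such that*

$$I_a\le324\Delta^2n_a+R_a\quad(a\notin T),\qquad\frac1{k\ell}\sum_{a\notin T}R_a\le C\log^2d\left(\frac{|T|}d+\frac{k\,n_0}{Nd^2}\right).$$

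*Proof.* For $k<d$, take $\mathbf D=2\Delta u_a$ in (4).

For $k\ge d$, take $\mathbf D=2\Delta ww^\top$ with $w$ from Lemma A.1. An observation of $z_{xy}$ contributes $4\Delta^2\langle w,x\rangle^2\langle w,y\rangle^2$, which vanishes if $x$ or $y$ is indexed by $T$. Among the remaining $n_0$ observations, let $n_a'$ count those with exactly one end equal to $x_a$. The first claim holds with

$$R_a=256\frac{\Delta^2}{\gamma^2}\varepsilon^2|T|+4\Delta^2\left(225\,\varepsilon^2n_a'+625\,\varepsilon^4n_0\right).$$

We have $\sum_an_a'\le2n_0$, $k\varepsilon^2\ge1$ and $\Delta^2/\gamma^2\le C\ell\log d$. Hence

$$\sum_{a\notin T} R_a\le Ck\left(\ell\,\varepsilon^2|T|\log d+\Delta^2\varepsilon^4n_0\right).$$

Substituting the values of $\varepsilon$ and $\Delta$ gives the second claim. ∎

### A.4 Proof of Theorem 4.1

Write $\Psi=\Psi_{\mathcal G}(d,N)$. It suffices to find a matrix with the required properties and

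$$\mathbb E_{\mathbf M}[\min(1,\tau/t_0)]\ge1/18\quad\text{for some }t_0\ge c\Psi/\log^2d.\tag{6}$$

Indeed, $\min(1,\tau/t_0)\le1/36+\mathbf 1\{\tau\ge t_0/36\}$.

Let $F(s)=N/\varphi(s)$ and $Q(s)=d^2s/\nu(ds)$. Let $s_\star$ be the least $s$ with $Q(s)\ge F(s)$. It exists because $F$ is bounded and $Q\to\infty$. Then $\Psi\le1+2Q(s_\star)$.

**Case 1: $s_\star>1$ and $\Psi>9$.** Let $s=s_\star-1$. Since $Q(s_\star)\le2Q(s)$,

$$F(s)>Q(s)\ge(\Psi-1)/4\ge\max(2,\Psi/5).\tag{7}$$

Set $k=\lfloor N/s\rfloor$. By (1), $N/s\ge F(s)\min(1,m/s)$. We have $F(s)>2$ and $F(s)>Q(s)\ge d^2s/m$, so $k\ge2$. Also,

$$k\le\frac{2N}{s_\star}\le\frac{2d^2\varphi(s_\star)}{\nu(ds_\star)}\le2d^2.$$

Use the construction above with this $k$. Since $ks\ge N/2$, we have $\Delta^2s\ge\ell$. We now bound $J$ on any finite run.

*Direct observations.* For each $a$, mark $\min(n_a,s)$ observations of $u_a$. Within one round, a connected component of marked edges carries a single arm, so it has at most $s$ edges. Therefore $\sum_a\min(n_a,s)\le\tau\varphi(s)$, and

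$$\frac1{k\ell}\sum_a\min(324\Delta^2n_a,\ell)\le\frac{324\Delta^2}{k\ell}\,\tau\varphi(s)\le\frac{C\tau}{F(s)}.\tag{8}$$

If $k<d$, this already bounds $J$, by Lemma A.4.

*Indirect observations.* Suppose $k\ge d$. Take an inclusion-maximal subgraph of maximum degree at most $ds$, and let $S$ be the set of nodes with degree exactly $ds$ in it. Then $|S|\le2\nu(ds)/(ds)$. By maximality, the subgraph contains every edge of $\mathcal G$ that avoids $S$, so there are at most $\nu(ds)$ such edges.

Let $T$ index the arms ever played on $S$ during the run. Then

$$\frac{|T|}d\le\frac{2\tau}{Q(s)},\qquad\frac{k\,n_0}{Nd^2}\le\frac{\tau\nu(ds)}{sd^2}=\frac\tau{Q(s)}.$$

If $|T|\le q$, the indices in $T$ contribute at most $|T|/k\le|T|/d$ to $J$, and Lemma A.4 and (8) bound the contribution of the others. If $|T|>q$, then $J\le1\le\varepsilon^2|T|=C_0^2|T|(\log d)/d$. In all cases, using (7),

$$J\le C\tau\left(\frac1{F(s)}+\frac{\log^2d}{Q(s)}\right)\le\frac{C\tau\log^2d}\Psi.$$

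Thus $J\le\min(1,\tau/t_0)$ with $t_0=c\Psi/\log^2d$. By Lemma A.3, some value of $\mathbf W$ in $\Omega$ gives (6). Lemma A.2 supplies the other required properties of this $\mathbf M_1$.

**Case 2: $s_\star=1$ or $\Psi\le9$.** Here $\Psi\le9\max(1,Q(1))$. Let $\mathcal X$ be the canonical basis, and set $\Delta^2=4d^2\ell/N$, $B=3\Delta$ and $\mathbf M=\Delta e_1e_1^\top$. All gaps equal $\Delta$, and a G-optimal design gives $\rho(\mathbf M)\le4d^2/\Delta^2=N/\ell$.

There are at least $d^2/2$ suboptimal edge-arms. For any one of them, $z$, raising its mean to $3\Delta$ changes no other mean and gives an admissible matrix with best edge-arm $z$. The event of returning $e_1e_1^\top$ without observing $z$ has the same probability under both matrices, so this probability is at most $\delta$. Under $\mathbf M$, the expected fraction of suboptimal edge-arms observed is therefore at least $1-2\delta$.

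One round shows at most $\nu(d)$ distinct edge-arms, because keeping one edge for each of them leaves a subgraph of maximum degree at most $d$. The observed fraction is thus at most $2\tau/Q(1)$. It is also at most $\min(1,\tau)$. This gives (6) with $t_0=\max(1,Q(1))/2$.

**Joint arms.** Correctness was used only through the event that the strategy returns the answer for the reference matrix, which is $\mathbf M_1$ in Case 1 and $\mathbf M$ in Case 2. For that matrix, the unique best joint arm plays the first arm on all nodes. In Case 1, it is beaten under $\mathbf M_a$ by playing $x_a$ everywhere. In Case 2, the raised edge-arm can be placed on a cut with at least $m/2$ edges, which earns at least $3\Delta m/2>\Delta m$. So the proof applies unchanged to joint arms. ∎

### A.5 Proof of Theorem 4.2

Use the construction of A.1 and A.2 with $k=\lceil d\sqrt p\,\rceil$, and let $\theta=36p/k$. Call $a$ *heavy* if $\mu_t(x_a)>\theta$ in some round of the run. At most $p/\theta=k/36$ indices are heavy.

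Let $Y$ count, over all rounds $t\le\tau$, the edges whose two ends draw the same arm $x$ with $\mu_t(x)\le\theta$. The sum of $n_a$ over indices that are not heavy is at most $Y$. Lemma A.4 with $T=\emptyset$ and $n_0=m\tau$ gives

$$J\le\frac1{36}+\frac CN\left(Y+\frac{km\tau\log^2d}{d^2}\right).$$

Given $\mathbf W$ and the past, a round adds at most $m\theta$ to $Y$ in expectation. Hence $\mathbb E_1[\mathbf 1_\Omega Y]\le m\theta\,\mathbb E_1[\mathbf 1_\Omega\tau]$. Both $\theta$ and $k/d^2$ are at most $C\sqrt p/d$, so Lemma A.3 yields

$$\frac1{36}\le\frac{Cm\sqrt p\,\log^2d}{Nd}\,\mathbb E_1[\mathbf 1_\Omega\tau].$$

Some value of $\mathbf W$ in $\Omega$ therefore gives the claim, by Lemma A.2. ∎

## B. Proofs of the Upper Bounds

### B.1 Decomposing a design

**Lemma B.1.** *There are $y_1,\dots,y_{2d}\in\mathcal X$, possibly repeated, such that $\mathbf A_0=\sum_{a,b=1}^{2d}z_{y_ay_b}z_{y_ay_b}^\top$ satisfies $zz^\top\preceq\mathbf A_0$ for all $z\in\mathcal Z$.*

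*Proof.* Work in the span of $\mathcal X$, and choose the $y_a$ to maximize $\det\mathbf V$, where $\mathbf V=\sum_ay_ay_a^\top$. Since $\sum_a\|y_a\|^2_{\mathbf V^{-1}}\le d$, some $a$ has $\|y_a\|^2_{\mathbf V^{-1}}\le1/2$. Replacing this $y_a$ by $x\in\mathcal X$ multiplies the determinant by

$$(1-\|y_a\|^2_{\mathbf V^{-1}})(1+\|x\|^2_{\mathbf V^{-1}})+(y_a^\top\mathbf V^{-1}x)^2.$$

This factor is at most $1$, so $\|x\|^2_{\mathbf V^{-1}}\le1$, that is, $xx^\top\preceq\mathbf V$. Applying this twice gives $(x^\top\mathbf Dx')^2\le\sum_{a,b}(y_a^\top\mathbf Dy_b)^2$ for all $x,x'\in\mathcal X$ and all symmetric $\mathbf D$. ∎

**Lemma B.2.** *For every design $\lambda$ and integer $k\ge1$, there are $z_1,\dots,z_k\in\mathcal Z$ with $\mathbf A_0+\sum_iz_iz_i^\top\succeq(k/3)\Sigma(\lambda)$.*

*Proof.* Work in the span of $\mathcal Z$. Write $\Sigma=\Sigma(\lambda)$ and $\Phi(\mathbf P)=\mathrm{tr}(\Sigma\mathbf P^{-1})$. Call $\mathbf P$ *good* if $\mathbf P\succ0$ and $\Phi(\mathbf P)\le1$. By Lemma B.1, $\mathbf A_0$ is good. It suffices to show that, if $\mathbf P$ is good, then $\mathbf P-\Sigma/3+zz^\top$ is good for some $z\in\mathcal Z$.

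Let $\mathbf Q=\mathbf P-\Sigma/3$. Since $\Sigma\preceq\Phi(\mathbf P)\mathbf P\preceq\mathbf P$, we have $\mathbf Q\succeq2\mathbf P/3$ and $\Phi(\mathbf Q)\le3/2$. Put $\kappa=\mathrm{tr}(\Sigma\mathbf Q^{-1}\Sigma\mathbf Q^{-1})$. As $\mathbf P^{-1}\preceq\mathbf Q^{-1}$,

$$\Phi(\mathbf Q)-\Phi(\mathbf P)=\tfrac13\mathrm{tr}(\Sigma\mathbf Q^{-1}\Sigma\mathbf P^{-1})\le\kappa/3.$$

By the Sherman–Morrison formula,

$$\Phi(\mathbf Q)-\Phi(\mathbf Q+zz^\top)=\frac{z^\top\mathbf Q^{-1}\Sigma\mathbf Q^{-1}z}{1+z^\top\mathbf Q^{-1}z}.$$

For $z\sim\lambda$, the numerator has mean $\kappa$ and the denominator has mean at most $5/2$. So some $z$ makes the ratio at least $2\kappa/5\ge\kappa/3$. ∎

### B.2 Proof of Theorem 5.1

Let $s$ attain the minimum in (2), and let $k=\lceil3N/s\rceil$. By Lemma B.2, it suffices to obtain $\mathbf A\succeq s\mathbf A_0+s\sum_{i\le k}z_iz_i^\top$. Choosing $t$ joint arms is the same as assigning arms to the nodes of $t$ disjoint copies of $\mathcal G$. Nodes not mentioned below receive arbitrary arms.

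*The product part.* Take $t_1=\lceil64d^2s/\nu(ds)\rceil$ copies of a subgraph attaining $\nu(ds)$. Together they have $e\ge64d^2s$ edges, which we orient arbitrarily. Give each node an independent uniform index $a\in[2d]$ and the arm $y_a$.

For fixed $(a,b)$, let $Y$ count the edges with tail index $a$ and head index $b$. Then $\mathbb EY=e/(4d^2)\ge16s$. Disjoint edges contribute independently. Each edge meets at most $2ds$ others, and two adjacent edges span three nodes. Hence

$$\mathrm{Var}(Y)\le\mathbb EY+\frac{2ds\,e}{(2d)^3}=(1+s)\mathbb EY\le2s\,\mathbb EY.$$

By Chebyshev's inequality, $\mathbb P(Y<s)\le\mathbb P(Y<\mathbb EY/2)\le8s/\mathbb EY\le1/2$. Repeat the construction independently $\lfloor\log_2(4d^2)\rfloor+1$ times. By a union bound, some outcome gives each of the $4d^2$ ordered pairs at least $s$ edges. These rounds contribute at least $s\mathbf A_0$.

*The remaining edge-arms.* Take $t_2=\lceil3sk/\varphi(s)\rceil$ copies of a subgraph attaining $\varphi(s)$. Put their components into groups one at a time, closing a group once it has at least $2s$ edges. A closed group has fewer than $3s$ edges, so we obtain at least $k$ node-disjoint groups. Group $i$ has a cut with at least $s$ edges. Put the two node-arms of $z_i$ on the two sides of this cut. These rounds contribute at least $s\sum_iz_iz_i^\top$.

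Finally, $t_2\le1+(9N+3s)/\varphi(s)$. By (1), $s/\varphi(s)\le1+s/m\le1+d^2s/\nu(ds)$. So both $t_1$ and $t_2$ are at most $C\Psi_{\mathcal G}(d,N)$. ∎

### B.3 Proof of Proposition 5.2

Let $b=\lceil d/\sqrt p\,\rceil$ and apply Lemma B.2 with $k=pb$. Split the $z_i$ into $p$ groups of size $b$. Let $\mu_j$ be uniform on the list of $2b$ node-arms of group $j$, and let $\mu_0$ be uniform on the list $y_1,\dots,y_{2d}$. Then

$$4d^2\,\Sigma(\mu_0\otimes\mu_0)+4b^2\sum_{j=1}^p\Sigma(\mu_j\otimes\mu_j)\succeq\mathbf A_0+\sum_iz_iz_i^\top\succeq\frac{pb}3\Sigma(\lambda).$$

Divide by the total weight, which is $4d^2+4b^2p\le8b^2p$. ∎

### B.4 Proof of Corollary 5.3

Condition on the phases before $j$. For $z,z'\in\mathcal Z_j$, Theorem 5.1 shows that $\langle z-z',\hat{\mathbf M}_j-\mathbf M\rangle$ is a centered Gaussian variable with variance at most $f_j/N_j$. It exceeds $\epsilon_j$ with probability at most $\delta/(2j^2K^4)$. With probability at least $1-\delta$, this happens for no phase and no ordered pair.

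On that event, $z_\star$ is never removed, and phase $j$ removes every $z$ with $\Delta_z>2\epsilon_j$. So the algorithm returns $z_\star$ after at most $j_\star$ phases. All gaps in $\mathcal Z_j$ are at most $4\epsilon_j$, including for $j=1$, where $4\epsilon_1=2B$. By the triangle inequality,

$$f_j\le4\inf_\lambda\max_{z\in\mathcal Z_j}\|z_\star-z\|^2_{\Sigma(\lambda)^{-1}}\le64\epsilon_j^2\rho(\mathbf M).$$

Hence $N_j\le512\,\rho(\mathbf M)\log(2j_\star K/\delta)$. Summing the bound of Theorem 5.1 over the phases gives the result. ∎

## C. Computing $\Psi$

We write $\asymp$ for equality up to absolute constant factors.

### C.1 Proof of Proposition 6.1

**Star graph.** The bracket in (2) has order $H+d+mH/s+d^2s/m$. The last two terms have product $d^2H$, so their sum is at least $\max(d\sqrt H,d^2/m)$. For $s=\lceil m\sqrt H/d\rceil$, their sum is at most $2d\sqrt H+d^2/m$.

**Complete graph.** A component with $j$ nodes and at most $s$ edges has at most $\min(s,j^2)\le j\sqrt s$ edges, so $\varphi(s)\le n\sqrt s$. Also $\nu(b)\le nb/2$. Conversely, for $j\le n$, a packing of $\lfloor n/j\rfloor$ disjoint cliques on $j$ nodes has at least $n(j-1)/4$ edges. Taking $j=\min(n,\lfloor\sqrt s\rfloor+1)$ and $j=\min(n,b+1)$ gives

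$$\varphi(s)\asymp\min(m,\sqrt{ms}),\qquad\nu(b)\asymp\min(m,b\sqrt m).$$

The bracket in (2) thus has order $H+d/\sqrt m+H\sqrt{m/s}+d^2s/m$, and $d/\sqrt m\le\Psi_0$. Since $(H\sqrt{m/s})^2\,(d^2s/m)=(dH)^2$, the last two terms sum to at least $(dH)^{2/3}$. For $s=\lceil m(H/d^2)^{2/3}\rceil$, they sum to at most $2(dH)^{2/3}+d^2/m$.

**Circle and matching graphs.** Both have $\nu(d)\ge\varphi(1)\ge m/3$, so $s=1$ gives $\Psi_{\mathcal G}\le3\Psi_0$. ∎

### C.2 Proof of Proposition 6.2

Marcus et al. (2015) show that repeated 2-lifts of the complete bipartite graph $K_{d,d}$ give arbitrarily large simple $d$-regular graphs with second largest adjacency eigenvalue at most $2\sqrt{d-1}$. Let $\mathcal G'$ be such a graph with $m\ge d^4$. Its number of nodes $n$ is a multiple of $2d$. Let $\mathcal G$ consist of $n/(2d)$ disjoint copies of $K_{d,d}$.

For $\mathcal G$, the choice $s=d^2$ gives $\varphi(s)=\nu(ds)=m$, so $\Psi_{\mathcal G}(d,m)\le3$.

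In $\mathcal G'$, the eigenvalue bound implies that a set $U$ of nodes spans at most $|U|(d|U|/n+2\sqrt d)/2$ edges. A component with at most $s$ edges has at most $2s$ nodes, so

$$\varphi(s)\le sd+n\sqrt d=sd+2m/\sqrt d.$$

If $s\le md^{-3/2}$, then $m/\varphi(s)\ge\sqrt d/3$. Otherwise, $d^2s/\nu(ds)\ge d^2s/m>\sqrt d$. ∎
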